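# SHARP ERROR THRESHOLDS FOR A PERTURBED PROJECTION ALGORITHM FOR SYSTEMS OF REGULARIZED NONCONVEX VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Salahuddin's perturbed projection algorithm for a cyclic system of set-valued regularized nonconvex variational inequalities, and replace errors of bounded variation by vanishing errors of finite $p$-variation. We assume a small-gain condition and that the iterates stay near the prox-regular set. The latter holds if they start near it and the initial residual and the errors are small. For convex values, nearest point selections and constant relaxation, the algorithm converges strongly for every $p<2$ in finite dimension, and under an explicit $p$-dependent gain condition in any dimension. For Lipschitz translates of fixed convex sets and a linear coupling bound, it suffices that the gain condition survive multiplication of the Lipschitz constants by $|\sec(\pi/p)|$. Examples show that this factor and the bound $p<2$ are exact, and that $p=1$ cannot be improved for nonconvex values.

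*2020 Mathematics Subject Classification:* 49J40, 47J25, 47H04.

*Key words and phrases:* regularized nonconvex variational inequalities, uniformly prox-regular sets, perturbed projection algorithm, mixed errors, $p$-variation.

## 1. Introduction

Projection methods extend from convex sets to uniformly prox-regular sets, because the projection onto such a set is Lipschitz continuous near the set [4, 11]. Regularized nonconvex variational inequalities and their perturbed algorithms are studied in [1, 2, 13, 16]. The care needed in their fixed point formulations is stressed in [1].

For a single-valued contraction, errors that merely tend to zero are harmless. A set-valued system may have a continuum of solutions, along which small errors can push the iterates forever. Reich and Zaslavski [12] treat set-valued contractions with summable errors. Salahuddin [13, Theorem 4.4] considers a cyclic system of $N$ inequalities, with vanishing errors of bounded variation and a contraction condition on each of the $N$ blocks.

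In this work we keep the algorithm of [13] and ask how rough the errors may be. Theorem 4.4 contains a corrected form of the theorem of [13], in which only the product of the $N$ gains must be less than one. For convex values and nearest point selections it admits errors of finite $p$-variation with $p>1$, under gain conditions stated there. Corollary 4.7 admits random errors that do not tend to zero.

The thresholds are easiest to state for the special case
$$x^{n+1}=v^n+e^n,\qquad v^{n+1}=P_{F(x^{n+1})}(v^n),\tag{1.1}$$
where $F$ is a set-valued contraction with constant $\rho\in(0,1)$. Theorems 4.4 and 4.8 show that (1.1) converges, for all $F$ in the given class and all null sequences $(e^n)$ of finite $p$-variation, exactly in the following ranges.

| Values of $F$ | Range of $p\ge1$ |
|---|---|
| closed sets | $p=1$ |
| closed convex sets in finite-dimensional spaces | $p<2$ |
| $\rho$-Lipschitz translates of a closed convex set in a Hilbert space | $p<\pi/\arccos(-\rho)$ |

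For arbitrary convex values in infinite dimension, the critical exponent lies between $2/\log_2(2+2\rho)$ and $\pi/\arccos(-\rho)$. We do not determine it.

Nearest point selection is Moreau's catching-up scheme [6], here for sets that depend on the state as in [5]. Sweeping processes perturbed by signals of finite $p$-variation are treated in [3], in finite dimension and under an interior condition. Lemma 2.5 uses the subdivision idea of Young [14], and Lemma 2.7 uses the multiplier idea of Zames and Falb [15]. The examples use lacunary loops familiar from Young integration, and screw lines in the sense of [8].

## 2. Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, $P_C$ is the metric projection onto $C$, and $D$ is the Hausdorff distance. We write $\Delta y_n=y_{n+1}-y_n$.

**Definition 2.1.** A nonempty closed set $K$ is *uniformly $r$-prox-regular* if
$$\langle\zeta,y-x\rangle\le\frac{\|\zeta\|}{2r}\|y-x\|^2$$
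for all $x,y\in K$ and all $\zeta$ in the proximal normal cone $N^P_K(x)$.

Fix such a set and $r'\in(0,r)$. Put $\mathcal U=\{q:d_K(q)\le r'\}$ and $\delta=r/(r-r')$. For convex $K$ take $r=r'=\infty$ and $\delta=1$.

**Proposition 2.2** ([4, 11]). *On $\mathcal U$ the projection $P_K$ is well defined, single-valued and $\delta$-Lipschitz.*

**Definition 2.3.** For $p\ge1$, the *$p$-variation* of a sequence $y$ is
$$\|y\|_{p,m}=\max_{0\le n_0<\dots<n_l\le m}\Big(\sum_j\|y_{n_{j+1}}-y_{n_j}\|^p\Big)^{1/p},\qquad \|y\|_p=\sup_m\|y\|_{p,m}.$$

These are seminorms, and $\|y_t-y_s\|^p\le\|y\|_{p,t}^p-\|y\|_{p,s}^p$ for $s\le t$. Also $\|y\|_p\le2(\sum_n\|y_n\|^p)^{1/p}$. A sequence of finite $p$-variation is Cauchy.

**Lemma 2.4.** *Let $z_{n+1}=(1-\alpha_n)z_n+\alpha_nf_n$ with $\alpha_n\in[0,1]$. Then $\|z\|_{p,m}\le\|f_0-z_0\|+\|f\|_{p,m}$. If $\sum\alpha_n=\infty$ and $f_n\to f^*$, then $z_n\to f^*$.*

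*Proof.* The vector $(z_0,\dots,z_m)$ is affine in each $\alpha_n$, so by convexity we may assume that all $\alpha_n\in\{0,1\}$. Then $z$ is an order-preserving selection, with repetitions, from $(z_0,f_0,\dots,f_{m-1})$, and the inequality follows. The second assertion follows from
$$\|z_n-f^*\|\le\prod_{k=l}^{n-1}(1-\alpha_k)\,\|z_l-f^*\|+\sup_{k\ge l}\|f_k-f^*\|.\qquad\square$$

A *catching-up sequence* for nonempty closed convex sets $C_0,\dots,C_m$ is a sequence with $v_0\in C_0$ and $v_{n+1}=P_{C_{n+1}}v_n$. It satisfies $\|\Delta v_n\|\le D(C_n,C_{n+1})$. For $1\le p<2$ put
$$k_p=\frac1{2^{2/p-1}-1}.$$
Then $k_p\ge1$, and $k_p\to1$ as $p\to1$.

**Lemma 2.5.** *Let $1\le p<2$ and $\tau_0\le\dots\le\tau_m$. Let $v$ be a catching-up sequence for sets with $D(C_s,C_t)\le(\tau_t-\tau_s)^{1/p}$ whenever $s\le t$. Then*
$$\|v_t-y\|^2-\|v_s-y\|^2\le k_p^2(\tau_t-\tau_s)^{2/p}\qquad(s\le t,\ y\in C_s).\tag{2.1}$$
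*In particular, $\|v_t-v_s\|\le k_p(\tau_t-\tau_s)^{1/p}$.*

*Proof.* Replacing $\tau_n$ by $\tau_n+\varepsilon n$ and letting $\varepsilon\to0$, we may assume that $\tau$ is strictly increasing. Denote the left side of (2.1) by $\varphi_{s,t}(y)$. This function is $2\|v_t-v_s\|$-Lipschitz in $y$, and $\varphi_{s,t}=\varphi_{s,n}+\varphi_{n,t}$. The projection inequality gives $\varphi_{n,n+1}\le-\|\Delta v_n\|^2$ on $C_{n+1}$. Hence $\Gamma(s,t)=\sup_{C_s}\varphi_{s,t}$ is finite. Taking $y=v_s$ shows that $\Gamma(s,t)\ge\|v_t-v_s\|^2$.

Let $R$ be the maximum of $\Gamma(s,t)^{1/2}(\tau_t-\tau_s)^{-1/p}$ over $s<t$, and suppose that $R>k_p$. Take a maximizing pair and rescale so that $\tau_s=0$ and $\tau_t=1$. Choose $n\in[s,t)$ with $\tau_n\le\frac12\le\tau_{n+1}$. Comparing $y\in C_s$ with its projection onto $C_{n+1}$, we get
$$R^2\le\Gamma(s,n)+\Gamma(n+1,t)-\|\Delta v_n\|^2+2\tau_{n+1}^{1/p}\|v_t-v_n\|.$$
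Put $k=1/R<1$, $c=2^{-1/p}$ and
$$a=\tau_n^{1/p},\quad A=(1-\tau_n)^{1/p},\quad b=(1-\tau_{n+1})^{1/p},\quad B=\tau_{n+1}^{1/p}.$$
Then $a,b\le c\le A\le1$, $a+A\le2c$ and $1\le b+B\le2c$. The number $X=k\|v_t-v_n\|$ satisfies $X\le A$ and $k\|\Delta v_n\|\ge(X-b)_+$. Therefore
$$1\le a^2+b^2+k\big[2BX-(X-b)_+^2\big].$$
The bracket is nondecreasing for $X\le b+B$, so we may replace $X$ by $A$. This gives
$$1\le a^2+(1-k)b^2+k\big[2A(b+B)-A^2\big].$$
The last bracket is at most $4c^2-(2c-A)^2\le4c^2-a^2$. Thus
$$1\le(1-k)(a^2+b^2)+4kc^2\le2(1+k)c^2,$$
which says that $R\le k_p$, a contradiction. $\square$

In finite dimension the loss factor $k_p$ nearly disappears on a suitable interval.

**Lemma 2.6.** *Given $1\le p<2$, $\varepsilon,L>0$ and integers $J,d$, there is $\eta>0$ with the following property. Let $\tau_0<\dots<\tau_m$ with $m\ge1$, let $x_0,\dots,x_m$ lie in a normed space, and put*
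$$\Lambda=\max_{s<t}\frac{|x_t-x_s|}{(\tau_t-\tau_s)^{1/p}}.$$
*For $j=1,\dots,J$, let $v^j$ be a catching-up sequence for sets $C^j_n\subset\mathbb R^d$ with $D(C^j_s,C^j_t)\le L|x_t-x_s|$ for all $s,t$. Then there are $s<t$ such that $|x_t-x_s|\ge\eta\Lambda(\tau_t-\tau_s)^{1/p}$ and*
$$\|v^j_t-v^j_s\|\le D(C^j_s,C^j_t)+\varepsilon|x_t-x_s|\quad\text{for all }j.\tag{2.2}$$

*Proof.* We may assume $L=1$ and $\Lambda>0$. Choose $\nu\in(0,1)$ such that $\epsilon=\nu^{1/p}$ satisfies $k_p\sqrt{5\epsilon}\le\varepsilon$. Choose $k_0$ such that, among any $k_0$ points in a product of $J$ balls of radius $k_p$ in $\mathbb R^d$, two are $\epsilon$-close in every factor. Put $\eta=(\nu/4)^{k_0}$.

We construct nested intervals $[s_k,t_k]$, each of which maximizes the quotient defining $\Lambda$ among its own subintervals. Denote its quotient by $\Lambda_k$, and start with $\Lambda_1=\Lambda$. Put $\ell_k=\tau_{t_k}-\tau_{s_k}$ and $X_k=|x_{t_k}-x_{s_k}|$.

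Let $n\in[s_k,t_k)$ be the last index with $\tau_{t_k}-\tau_n\ge\nu\ell_k$. Then
$$|x_{t_k}-x_n|\ge\big(1-(1-\nu)^{1/p}\big)X_k\ge\nu X_k/2.$$
If $|\Delta x_n|\ge\nu X_k/4$, the pair $(n,n+1)$ has quotient at least $\nu\Lambda_k/4$ and satisfies (2.2), so we are done. Otherwise $|x_{t_k}-x_{n+1}|>\nu X_k/4$. We then let $[s_{k+1},t_{k+1}]$ be a maximizing subinterval of $[n+1,t_k]$, so that $\Lambda_{k+1}\ge\nu\Lambda_k/4$.

Suppose that $k_0$ intervals have been constructed. By Lemma 2.5, the vectors $w^j_k=(v^j_{t_k}-v^j_{s_k})/X_k$ have norm at most $k_p$. So there are $k<l$ with $\|w^j_k-w^j_l\|\le\epsilon$ for all $j$.

Fix $j$ and omit it. Write $s=s_k$, $t=t_k$, $s'=s_l$, $X=X_k$ and $D=D(C_s,C_t)\le X$. Since $\tau_t-\tau_{s'}<\nu\ell_k$, we have
$$X_l\le\epsilon X,\qquad D(C_{s'},C_t)\le\epsilon X,\qquad\|v_t-v_{s'}\|\le k_p\epsilon X.$$
The point $y=P_{C_{s'}}v_s$ satisfies $\|y-v_s\|\le D+\epsilon X$. Inequality (2.1) on $[s_l,t_l]$ gives $\langle w_l,v_{s'}-y\rangle\le k_p^2X_l/2$. Writing $v_t-v_s=(v_t-v_{s'})+(v_{s'}-y)+(y-v_s)$, we obtain
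$$\langle w_l,w_k\rangle\le\|w_l\|D/X+3k_p^2\epsilon .$$
Hence $\|w_k\|^2\le\|w_k\|D/X+5k_p^2\epsilon$, and so $\|w_k\|\le D/X+\varepsilon$. This is (2.2), and $\Lambda_k\ge\eta\Lambda$. $\square$

Let $\frac12<\sigma<1$ and $0=\tau_0<\dots<\tau_m\le1$. We identify a sequence $f_0,\dots,f_m$ with its piecewise linear interpolant at these nodes, extended by constants to $\mathbb R$. Put
$$[f]^2=\iint_{\mathbb R^2}\frac{\|f(t)-f(s)\|^2}{|t-s|^{1+2\sigma}}\,ds\,dt=c_\sigma\int_{\mathbb R}|\xi|^{2\sigma-2}\|\widehat{f'}(\xi)\|^2d\xi<\infty .$$
The equality is Plancherel's theorem. The Cauchy–Schwarz inequality on the Fourier side gives
$$\|f(t)-f(s)\|\le C_\sigma[f]\,|t-s|^{\sigma-1/2}.\tag{2.3}$$

**Lemma 2.7.** *Let $v$ be a catching-up sequence for $C_n=y_n+C$, where $C$ is closed and convex and $\|\Delta y_n\|\le L(\Delta\tau_n)^\sigma$. Then*
$$[v]\le|\sec\pi\sigma|\,[y]+C_\sigma L,$$
*where $C_\sigma$ depends only on $\sigma$.*

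*Proof.* Define
$$\mathcal B(f,g)=\int_{\mathbb R}\int_0^\infty\langle f'(t),g(t)-g(t-h)\rangle\,h^{-2\sigma}dh\,dt .$$
Since $\int_0^\infty(1-e^{-i\xi h})h^{-2\sigma}dh=\frac{\Gamma(2-2\sigma)}{2\sigma-1}(i\xi)^{2\sigma-1}$, the form $\mathcal B(f,g)$ is a positive multiple of
$$\operatorname{Re}\int_{\mathbb R}(i\xi)^{2\sigma-2}\langle\widehat{g'},\widehat{f'}\rangle\,d\xi .$$
The multiplier has argument $\pm\pi(1-\sigma)$. So for some $b_\sigma>0$,
$$\mathcal B(v,v)=b_\sigma|\cos\pi\sigma|\,[v]^2,\qquad|\mathcal B(v,y)|\le b_\sigma[v][y].$$

The interpolant $z=v-y$ takes its values in $C$. Let $t\in(\tau_n,\tau_{n+1})$ and $\ell=\Delta\tau_n$. On this interval $\|v'\|\le L\ell^{\sigma-1}$ and $\|z'\|\le2L\ell^{\sigma-1}$. The projection inequality gives $\langle v'(t),z_{n+1}-z(t-h)\rangle\le0$, so for all $h>0$,
$$\langle v'(t),z(t)-z(t-h)\rangle\le\langle v'(t),z(t)-z_{n+1}\rangle\le2L^2\ell^{2\sigma-1}.$$
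For $h\le t-\tau_n$ the left side is also at most $2L^2\ell^{2\sigma-2}h$. The contribution of this interval to $\mathcal B(v,z)$ is therefore at most
$$2L^2\int_0^\ell\Big(\frac{\ell^{2\sigma-2}s^{2-2\sigma}}{2-2\sigma}+\frac{\ell^{2\sigma-1}s^{1-2\sigma}}{2\sigma-1}\Big)ds=C_\sigma L^2\ell .$$
Summing over $n$ and using $\mathcal B(v,v)=\mathcal B(v,y)+\mathcal B(v,z)$, we get $|\cos\pi\sigma|[v]^2\le[v][y]+C_\sigma L^2$. The assertion follows. $\square$

## 3. System of Generalized Nonlinear Regularized Nonconvex Variational Inequalities

Indices $i$ are taken modulo $N$. Let $g_i,h_i:\mathcal H\to\mathcal H$, $Q_i:\mathcal H\times\mathcal H\to\mathcal H$ and $\eta_i>0$. Let $T_i,F_i$ be set-valued mappings on $\mathcal H$ with nonempty closed values.

The problem is to find $x_i\in\mathcal H$, $u_i\in T_i(x_{i+1})$ and $v_i\in F_i(x_{i+1})$ such that $h_i(x_i)\in K$ and
$$\langle\eta_iQ_i(u_i,v_i)+h_i(x_i)-g_i(x_{i+1}),\,y-h_i(x_i)\rangle+\frac1{2r}\|y-h_i(x_i)\|^2\ge0\quad(y\in K).\tag{3.1}$$
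The associated system of inclusions is
$$0\in\eta_iQ_i(u_i,v_i)+h_i(x_i)-g_i(x_{i+1})+N_K^P(h_i(x_i)).\tag{3.2}$$

These are the systems of [13], where the test points are written $y=g_i(x)$. There $T_i$ and $F_i$ formally have a second argument, but [13, Definition 2.9] with $x=x'$ shows that they do not depend on it.

Put $G_i(x,u,v)=g_i(x)-\eta_iQ_i(u,v)$.

**Lemma 3.1.** *Let $u_i\in T_i(x_{i+1})$, $v_i\in F_i(x_{i+1})$, $q_i=G_i(x_{i+1},u_i,v_i)\in\mathcal U$ and $h_i(x_i)=P_Kq_i$ for all $i$. Then (3.2) holds. If $r'\le1$ or $K$ is convex, then (3.1) holds as well.*

*Proof.* The vector $q_i-P_Kq_i$ is a proximal normal at $P_Kq_i$, of norm at most $r'$. Apply Definition 2.1. $\square$

We use the following hypotheses.

**(H1)** $h_i$ is onto and $\|h_i(x)-h_i(x')\|\ge\beta_i\|x-x'\|$, where $\beta_i>0$.

**(H2)** $T_i$ and $F_i$ are $D$-Lipschitz with constants $\xi_i$ and $\rho_i$.

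**(H3)** For all $u\in T_i(x)$, $u'\in T_i(x')$, $v\in F_i(x)$ and $v'\in F_i(x')$,
$$\|G_i(x,u,v)-G_i(x',u',v')\|\le\Psi_i(\|x-x'\|,\|u-u'\|,\|v-v'\|).$$
Here $\Psi_i:\mathbb R_+^3\to\mathbb R_+$ is continuous, positively homogeneous, and nondecreasing in its last two variables.

For $k\ge1$ put $\Psi_i^*(k)=\max_{0\le X\le1}\Psi_i(X,k\xi_i,k\rho_i)$, and define
$$\Theta_0=\prod_{i=1}^N\frac{\delta}{\beta_i}\Psi_i(1,\xi_i,\rho_i),\qquad\Theta(k)=\prod_{i=1}^N\frac\delta{\beta_i}\Psi_i^*(k).$$
The function $\Theta$ is continuous and $\Theta(k)\ge\Theta_0$. If each $\Psi_i$ is also nondecreasing in $X$, then $\Theta(1)=\Theta_0$.

**Lemma 3.2.** *Assume (H2). Let $h_i$ be Lipschitz and $\beta_i$-strongly monotone, and let $I-g_i$ be $\vartheta_i$-Lipschitz. Let $Q_i$ be $\zeta_i$-Lipschitz in its first variable and $\varrho_i$-Lipschitz in its second. Assume that, for some $\kappa_i,\lambda_i>0$,*
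$$\langle Q_i(u,v)-Q_i(u',v),x-x'\rangle\ge-\kappa_i\|Q_i(u,v)-Q_i(u',v)\|^2+\lambda_i\|x-x'\|^2$$
*whenever $u\in T_i(x)$ and $u'\in T_i(x')$. Then (H1) holds, and (H3) holds with*
$$\Psi_i(X,U,V)=\vartheta_iX+\big[(1-2\eta_i\lambda_i)X^2+(2\eta_i\kappa_i+\eta_i^2)\zeta_i^2U^2\big]_+^{1/2}+\eta_i\varrho_iV .$$

*Proof.* Strong monotonicity gives the inequality in (H1). Surjectivity follows because $I-th_i$ is a contraction for small $t>0$. For (H3), write the difference as
$$\big[(g_i-I)x-(g_i-I)x'\big]+\big[x-x'-\eta_i(Q_i(u,v)-Q_i(u',v))\big]-\eta_i\big[Q_i(u',v)-Q_i(u',v')\big],$$
and expand the squared norm of the middle term. $\square$

## 4. Main results

**Algorithm 4.1.** Choose $q_i^0\in\mathcal U$, parameters $\alpha_n\in[0,1]$ and errors $e_i^n,r_i^n\in\mathcal H$. As long as all $q_i^n$ lie in $\mathcal U$, put $x_i^n=h_i^{-1}(P_Kq_i^n)$, select $u_i^n\in T_i(x^n_{i+1})$ and $v_i^n\in F_i(x_{i+1}^n)$, and set
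$$f_i^n=G_i(x_{i+1}^n,u_i^n,v_i^n),\qquad q_i^{n+1}=(1-\alpha_n)q_i^n+\alpha_n(f_i^n+e_i^n)+r_i^n .$$
The algorithm stops if some $q_i^n$ leaves $\mathcal U$. The first selections are arbitrary. The later ones obey Nadler's rule [7]:
$$\begin{aligned}\|\Delta u_i^n\|&\le\big(1+\tfrac1{n+1}\big)D\big(T_i(x_{i+1}^n),T_i(x_{i+1}^{n+1})\big),\\ \|\Delta v_i^n\|&\le\big(1+\tfrac1{n+1}\big)D\big(F_i(x_{i+1}^n),F_i(x_{i+1}^{n+1})\big).\end{aligned}\tag{4.1}$$

This is Algorithm 4.3 of [13]. One instance of (4.1) is the following.

**(P)** The values of $T_i,F_i$ are convex, and $u_i^{n+1},v_i^{n+1}$ are the projections of $u_i^n,v_i^n$ onto $T_i(x_{i+1}^{n+1}),F_i(x_{i+1}^{n+1})$.

Define the accumulated errors by
$$w_i^0=0,\qquad w_i^{n+1}=(1-\alpha_n)w_i^n+\alpha_ne_i^n+r_i^n .$$
We call the errors *$p$-admissible* if $w_i^n\to0$ and $\|w_i\|_p<\infty$ for every $i$.

**Lemma 4.2.** *Let $\sum\alpha_n=\infty$ and $\alpha_ne_i^n+r_i^n=\alpha_n\tilde e_i^n+\tilde r_i^n$. Suppose that $\tilde e_i^n\to0$, and that both $\tilde e_i$ and the sequence of partial sums of $\tilde r_i$ have finite $p$-variation. Then the errors are $p$-admissible.*

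*Proof.* Put $R^n=-\sum_{k\ge n}\tilde r_i^k$. Then
$$(w_i-R)^{n+1}=(1-\alpha_n)(w_i-R)^n+\alpha_n(\tilde e_i^n-R^n),$$
and Lemma 2.4 applies. $\square$

**Remark 4.3.** For constant $\alpha_n>0$, all null sequences $e_i,r_i$ of finite $p$-variation are $p$-admissible. For $p=1$ this is condition (4.10) of [13]. If $\inf\alpha_n>0$, then all errors of size $O(n^{-\gamma})$ with $\gamma>1/p$ are $p$-admissible, however they oscillate.

**Theorem 4.4.** *Assume (H1)–(H3) and $\sum\alpha_n=\infty$, and let the errors be $p$-admissible, where $1\le p<2$. Assume one of the following:*

*(a) $p=1$ and $\Theta_0<1$.*

*(b) (P) holds and $\Theta(k_p)<1$.*

*(c) (P) holds, $\inf\alpha_n>0$, all values of the $T_i,F_i$ lie in one finite-dimensional subspace, and $\Theta_0<1$.*

*(d) (P) holds, $\inf\alpha_n>0$, and $\Psi_i(X,U,V)=a_iX+b_iU+c_iV$. Moreover $T_i(x)=\hat T_i(x)+A_i$ and $F_i(x)=\hat F_i(x)+B_i$, with closed convex sets $A_i,B_i$ and single-valued mappings $\hat T_i,\hat F_i$ that are $\xi_i$- and $\rho_i$-Lipschitz. Finally, $\Theta(|\sec(\pi/p)|)<1$.*

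*Put $E=\sum_i(\|f_i^0-q_i^0\|+\|w_i\|_p)$. Then there is a constant $M$, independent of the starting point, the selections and the errors, with the following properties.*

1. *If $d_K(q_i^0)+ME\le r'$ for all $i$, and in particular if $K$ is convex, then Algorithm 4.1 never stops.*
2. *Whenever the algorithm never stops, $(x_i^n,u_i^n,v_i^n)_{i\le N}$ converges strongly to a solution $(x_i^*,u_i^*,v_i^*)_{i\le N}$ of (3.2), and $\|x_i^*-x_i^0\|\le ME$. The limit solves (3.1) if $r'\le1$ or $K$ is convex.*

*Proof.* If $E=0$, all the sequences are constant and Lemma 3.1 applies. So let $E>0$. Fix $m$ such that $q^0,\dots,q^m\in\mathcal U^N$. The letter $M$ denotes constants, changing from line to line, that do not depend on $m$, the starting point, the selections or the errors. For $s<t\le m$ write
$$X_i=\|x_i^t-x_i^s\|,\qquad U_i=\|u_i^t-u_i^s\|,\qquad V_i=\|v_i^t-v_i^s\|.$$

*Step 1: the residual.* In every case $\Theta_0<1$. Choose numbers $\gamma_i>(\delta/\beta_i)\Psi_i(1,\xi_i,\rho_i)$ with product $\theta^N<1$, and positive weights with $\omega_{i+1}=\theta\omega_i/\gamma_i$. On $\mathcal H^N$ use the norms
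$$|x|=\max_i\frac{\|x_i\|}{\omega_i},\qquad|q|_*=\max_i\frac{\delta\|q_i\|}{\beta_i\omega_i}.$$
By (H1) and Proposition 2.2, $X_i\le(\delta/\beta_i)\|q_i^t-q_i^s\|$, and so $|x^t-x^s|\le|q^t-q^s|_*$.

By uniform continuity there is $\varepsilon>0$ such that
$$(\delta/\beta_i)\Psi_i(X,\xi_iX+\varepsilon,\rho_iX+\varepsilon)\le\theta\omega_i\qquad(0\le X\le\omega_{i+1}).$$
By homogeneity, the inequalities
$$U_i\le\xi_iX_{i+1}+\varepsilon|x^t-x^s|,\qquad V_i\le\rho_iX_{i+1}+\varepsilon|x^t-x^s|\qquad\text{for all }i\tag{4.2}$$
therefore imply
$$|f^t-f^s|_*\le\theta|x^t-x^s|.\tag{4.3}$$
By (4.1), there is a fixed $n_0$ such that (4.2) holds for $(s,t)=(n,n+1)$ whenever $n\ge n_0$. For $n<n_0$ we still have $|\Delta f^n|_*\le M|\Delta x^n|$.

Put $z=q-w$ and $d=f-z$. Then
$$z^{n+1}=(1-\alpha_n)z^n+\alpha_nf^n,\quad\Delta q^n=\alpha_nd^n+\Delta w^n,\quad d^{n+1}=(1-\alpha_n)d^n+\Delta f^n.\tag{4.4}$$
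It follows that $|d^n|_*\le ME$ for $n\le\min(n_0,m)$, and that
$$|d^{n+1}|_*\le\big(1-(1-\theta)\alpha_n\big)|d^n|_*+|\Delta w^n|_*\qquad(n_0\le n<m).\tag{4.5}$$

We now prove in each case:

$(\ast)$ $X_i,U_i,V_i\le ME$ for all $s<t\le m$; and if the algorithm never stops, then $x,u,v$ are Cauchy sequences.

*Step 2: case (a).* Summing (4.5) gives $\sum_{n<m}\alpha_n|d^n|_*\le ME$. By (4.4), $\sum_{n<m}|\Delta q^n|_*\le ME$. By (4.1), the $1$-variations of $x,u,v$ are then at most $ME$, which gives $(\ast)$.

*Step 3: case (b).* Put $S=(\|x_{i+1}\|_{p,t}^p-\|x_{i+1}\|_{p,s}^p)^{1/p}$. Then $X_{i+1}\le S$, and Lemma 2.5 gives $U_i\le k_p\xi_iS$ and $V_i\le k_p\rho_iS$. By (H3), $\|f_i^t-f_i^s\|\le\Psi_i^*(k_p)S$. Hence $\|f_i\|_{p,m}\le\Psi_i^*(k_p)\|x_{i+1}\|_{p,m}$. Since $q=z+w$, Lemma 2.4 yields
$$\|x_i\|_{p,m}\le\frac\delta{\beta_i}\big(\Psi_i^*(k_p)\|x_{i+1}\|_{p,m}+E\big).$$
Going once around the cycle and using $\Theta(k_p)<1$, we get $\|x_i\|_{p,m}\le ME$. The same bound follows for $u_i$ and $v_i$, which gives $(\ast)$.

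*Step 4: a time scale for cases (c) and (d).* Since $\inf\alpha_n>0$, inequality (4.5) bounds $|d^n|_*$ by a convolution with a geometric sequence. Hence $\sum_{n\le m}|d^n|_*^p\le(ME)^p$. By (4.4), also $\sum_{n<m}|\Delta q^n|_*^p\le(ME)^p$. So for a large fixed $M_0$, the numbers
$$\tau_n=(M_0E)^{-p}\Big(\sum_i\|w_i-d_i\|_{p,n}^p+\sum_{k<n}|\Delta q^k|_*^p+E^p(1-2^{-n})\Big)$$
satisfy $0=\tau_0<\dots<\tau_m\le1$. They do not depend on $m$. Since $q=f+(w-d)$, we have
$$X_i\le\frac\delta{\beta_i}\|f_i^t-f_i^s\|+ME(\tau_t-\tau_s)^{1/p},\qquad|\Delta x^n|\le ME(\Delta\tau_n)^{1/p}.\tag{4.6}$$
To prove $(\ast)$ it now suffices to bound $X_i,U_i,V_i$ by $ME(\tau_t-\tau_s)^\gamma$ for a fixed $\gamma>0$.

*Step 5: case (c).* Let $\Lambda=\max_{s<t\le m}|x^t-x^s|(\tau_t-\tau_s)^{-1/p}$. Apply Lemma 2.6 to the $2N$ sequences $u_i,v_i$. It gives a pair $s<t$ that satisfies (4.2) and $|x^t-x^s|\ge\eta\Lambda(\tau_t-\tau_s)^{1/p}$. For this pair, (4.3) and (4.6) give
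$$(1-\theta)|x^t-x^s|\le ME(\tau_t-\tau_s)^{1/p}.$$
Hence $\Lambda\le ME$. Lemma 2.5 gives the corresponding bounds for $u$ and $v$.

*Step 6: case (d).* By continuity, choose $\sigma\in(\frac12,\frac1p)$ with $\Theta(k)<1$, where $k=|\sec\pi\sigma|$. Interpolate the sequences $x_i^n$, $u_i^n$, $v_i^n$, $\hat T_i(x^n_{i+1})$ and $\hat F_i(x^n_{i+1})$ at the nodes $\tau_0,\dots,\tau_m$.

For real $s<t$ let $\ell(s,t)$ be the length of $[s,t]\cap[0,1]$. If there is no node in $(s,t)$, then by (4.6) every interpolant has increment at most $ME\,\ell(s,t)^{1/p}$. Split a general interval at its first and last nodes. Then (4.6) and (H3) show that the increments of the interpolants satisfy
$$X_i\le\frac\delta{\beta_i}(a_iX_{i+1}+b_iU_i+c_iV_i)+ME\,\ell(s,t)^{1/p}$$
for all real $s<t$. Since $\frac12<\sigma<\frac1p$,
$$\iint_{s<t}\frac{\ell(s,t)^{2/p}}{(t-s)^{1+2\sigma}}\,ds\,dt\le\int_0^\infty\frac{(1+h)\min(h,1)^{2/p}}{h^{1+2\sigma}}\,dh<\infty .$$
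Minkowski's inequality therefore gives
$$[x_i]\le\frac\delta{\beta_i}\big(a_i[x_{i+1}]+b_i[u_i]+c_i[v_i]\big)+ME.$$

The same splitting shows that the interpolants of $\hat T_i(x^n_{i+1})$ and $\hat F_i(x^n_{i+1})$ have seminorms at most $\xi_i[x_{i+1}]+ME$ and $\rho_i[x_{i+1}]+ME$. Lemma 2.7 applies with $L=ME$, and gives
$$[u_i]\le k\xi_i[x_{i+1}]+ME,\qquad[v_i]\le k\rho_i[x_{i+1}]+ME.$$
Thus $[x_i]\le(\delta/\beta_i)\Psi_i^*(k)[x_{i+1}]+ME$. Since $\Theta(k)<1$, all these seminorms are at most $ME$. Now (2.3) gives the required bound with $\gamma=\sigma-\frac12$.

*Step 7: conclusion.* By $(\ast)$ and (H3), $\|f_i^n-f_i^0\|\le ME$ for $n\le m$. By (4.4), $z^{m+1}$ is a convex combination of $q^0,f^0,\dots,f^m$. Hence $\|q_i^{m+1}-q_i^0\|\le ME$, and assertion 1 follows by induction on $m$.

Suppose that the algorithm never stops. By $(\ast)$, the sequence $(x^n,u^n,v^n)$ has a limit $(x^*,u^*,v^*)$, and $\|x_i^*-x_i^0\|\le ME$. By (H2) and closedness of the values, $u_i^*\in T_i(x_{i+1}^*)$ and $v_i^*\in F_i(x_{i+1}^*)$. By (H3),
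$$f_i^n\to q_i^*:=G_i(x_{i+1}^*,u_i^*,v_i^*).$$
Lemma 2.4 and $w^n\to0$ give $q_i^n\to q_i^*\in\mathcal U$. Since $h_i^{-1}P_K$ is continuous on $\mathcal U$, we have $h_i(x_i^*)=P_Kq_i^*$. Lemma 3.1 completes the proof. $\square$

**Remark 4.5.** By Lemma 3.2, hypotheses (i)–(vi) of [13, Theorem 4.4] imply (H1)–(H3), with $\Psi_i(1,\xi_i,\rho_i)=\vartheta_i+\Omega_i$, where
$$\Omega_i=\sqrt{1-2\eta_i(\lambda_i-\kappa_i\zeta_i^2\xi_i^2)+\eta_i^2\zeta_i^2\xi_i^2}+\eta_i\varrho_i\rho_i .$$
The argument of [13] needs $\delta(\vartheta_i+\Omega_i)<1-\pi_{i+1}$ for every $i$. Here $\pi_i=(1-2\beta_i+\sigma_i^2)^{1/2}$, and $\sigma_i\ge\beta_i$ is the Lipschitz constant of $h_i$. Since $1-\pi_i\le\beta_i$, this implies $\Theta_0<1$.

So case (a) contains that theorem, with the corrections in Remark 4.6, and case (c) needs no stronger gain condition. Suppose also that, for each $i$, either $2\eta_i\lambda_i\le1$ or $T_i$ is single-valued. Then $\Psi_i$ can be taken nondecreasing in $X$ (in the second case put $U=\xi_iX$). Under (P), case (b) then applies for some $p>1$ in every dimension.

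**Remark 4.6.** The theorem of [13] needs three corrections.

First, its proof treats $\alpha_n$ as a positive constant, whereas its statement allows $\alpha_n\equiv0$.

Second, $\vartheta_i$ must be a true Lipschitz constant of $I-g_i$. The value derived in [13, (4.16)] is justified only when the inverse strong monotonicity constant is at most $\frac12$.

Third, some localization is necessary. Take $N=1$, $\mathcal H=\mathbb R$, $K=\{-1,1\}$, $r=1$, $g=h=I$, $T(x)=\{x\}$, $F(x)=\{0\}$, $Q(u,v)=u$ and $\eta=1+\varepsilon$. Then $\Theta_0=\delta\varepsilon$ is arbitrarily small. But at $y=-x$ the left side of (3.1) equals $-2\varepsilon$, so (3.1) has no solution.

**Corollary 4.7.** *Assume (H1)–(H3), (P) and $\Theta(k_p)<1$, where $1<p<2$. Let $\sum\alpha_n=\infty$, $\sum\alpha_n^p<\infty$ and $r_i^n=0$. For each $i$, let $(e_i^n)_n$ be random vectors that are bounded and pairwise orthogonal in $L^2$, for example martingale differences with bounded second moments. Then, almost surely on the event that the algorithm never stops, it converges strongly to a solution of (3.2). If $\Theta(1)<1$, the choice $\alpha_n=1/(n+1)$ is always allowed.*

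*Proof.* Choose $p'\in(p,2)$ with $\Theta(k_{p'})<1$. By Lemma 4.2 and Theorem 4.4(b), it suffices to show that $S_n=\sum_{k<n}\alpha_ke_i^k$ has finite $p'$-variation almost surely. Estimates of this kind are classical [10], and we include the short argument.

Interpolate $S_n$ linearly at the times $\sum_{k<n}\alpha_k^p\in[0,T)$, where $T=\sum_k\alpha_k^p$. Orthogonality gives $\mathbb E\|S(t)-S(s)\|^2\le C|t-s|^{2/p}$. Up to its endpoints, each compact subinterval of $[0,T)$ is a nonoverlapping union of dyadic subintervals of $[0,T)$, with at most two from each generation. Hence
$$\|S\|_{p'}\le2\sum_j\Big(\sum_{I\text{ of generation }j}\|S(\max I)-S(\min I)\|^{p'}\Big)^{1/p'}.$$
The expectation of the right side is at most $C\sum_j2^{j/p'-j/p}<\infty$. $\square$

We turn to sharpness. Take $N=1$, $K=\mathcal H$, $g=h=I$, $T(x)=\{x\}$, $Q(u,v)=u-v$, $\eta=1$, $\alpha_n=1$ and $r^n=0$. Then $G(x,u,v)=v$ for $u\in T(x)$. So we may take $\Psi=V$, which gives $\Theta_0=\rho$ and $\Theta(k)=k\rho$. With nearest point selections, Algorithm 4.1 becomes (1.1).

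**Theorem 4.8.** *In each of the following situations there are a $\rho$-Lipschitz mapping $F$ with closed bounded values, and a null sequence $(e^n)$ of finite $p$-variation, for which (1.1) has a divergent trajectory. All nearest points along this trajectory are unique.*

1. *$p>1$ and $\rho>0$ are arbitrary, and $\mathcal H=\mathbb R^3$.*
2. *$p=2$, $\rho>0$ is arbitrary, $\mathcal H=\mathbb R^4$, and the values of $F$ are segments.*
3. *$1<p<2$, $\rho=|\cos(\pi/p)|$, $\mathcal H=\ell^2$, and $F(x)=Lx+C$ with $C$ convex and $L$ linear of norm $\rho$.*

*Proof.* For 1 and 2, it suffices to find a Lipschitz mapping $S$ from $\mathbb R^2$ to the compact subsets of $\mathbb R^d$, with $d=1$ and $d=2$ respectively, and a null sequence $\lambda_n\in\mathbb R^2$ of finite $p$-variation, such that $y_{n+1}=P_{S(\lambda_{n+1})}y_n$ diverges. Indeed, we then take
$$F(y,\lambda)=S(\epsilon\lambda)\times\{0\},\qquad v^n=(y_n,0),\qquad e^n=(0,\lambda_{n+1}/\epsilon),$$
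with $\epsilon>0$ small. Let $\chi$ be the projection of $\mathbb R$ onto $[-1,1]$, and identify $\mathbb R^2$ with $\mathbb C$.

*1.* On the disjoint annuli $\big||\lambda|-2^{-k}\big|\le2^{-k-3}$, $k\ge2$, put
$$S(\lambda)=\chi\Big(2^{-k}\big(\mathbb Z+\tfrac{\arg\lambda}{2\pi}\big)+4\big||\lambda|-2^{-k}\big|\,[-1,1]\Big).$$
Elsewhere put $S(\lambda)=[-1,1]$. The two definitions agree on the boundaries of the annuli. The mapping is locally $5$-Lipschitz away from $0$ and continuous at $0$, so it is $5$-Lipschitz.

For $k=2,3,\dots$ in turn, let $\lambda$ run through the points $2^{-k}i^j$ with $j=0,1,\dots,2^{k+1},\dots,1,0$. Starting from $y=0$, the unique nearest points are $y=2^{-k-2}j$. They travel from $0$ to $\frac12$ and back for every $k$, while
$$\sum_n|\lambda_n|^p=\sum_k(2^{k+2}+1)2^{-kp}<\infty.$$

*2.* Put $S(a,b)=\{e^{ia}(s+i\chi(b)):|s|\le1\}$. For $k\ge1$ and $0\le t\le2\pi$ consider the loop
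$$a(t)=(-1)^k2^{-k}\sum_{j=1}^{4^k}2^{-j}(1-\cos4^jt),\qquad b(t)=2^{-k}\sum_{j=1}^{4^k}2^{-j}\sin4^jt .$$
It starts and ends at $0$, and $\int b\,da=(-1)^k\pi$. Since $\sum_j2^{-j}\min(2,4^jh)\le C\sqrt h$, its $2$-variation is at most $C2^{-k}$.

Sample the loop so finely that
$$\Big|\sum b_n\sin\Delta a_n-(-1)^k\pi\Big|\le\tfrac12,\qquad\sum(1-\cos\Delta a_n)\le\tfrac12 .$$
Concatenating the samples gives a null sequence $\lambda_n=(a_n,b_n)$ of finite $2$-variation. Writing $y_n=e^{ia_n}(s_n+ib_n)$, we have
$$s_{n+1}=\chi(s_n\cos\Delta a_n+b_n\sin\Delta a_n).$$
If $s_n$ never reached $1$ during a loop with $k$ even, it would increase there by at least $\pi-1>2$, which is impossible. Likewise it reaches $-1$ during every loop with $k$ odd. So $y_n$ diverges.

*3.* We construct one loop for each $k\ge1$. Choose $\sigma\in(1/p,1)$ such that $\theta=|\cos\pi\sigma|$ satisfies $\rho<\theta\le(1+2^{-k})\rho$. Put $\psi=\pi\sigma-\pi/2$ and $\mu=e^{-i\psi}\cos\psi$, so that $|1-\mu|=\theta$.

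In complex $\ell^2$, regarded as a real Hilbert space, let
$$\gamma(t)=\big(j^{-\sigma-1/2}e^{ijt}\big)_{j\ge1}.$$
Then $\|\gamma(t)-\gamma(s)\|^2\le\sum_jj^{-2\sigma-1}\min(4,j^2|t-s|^2)$. Thus $\gamma$ is $\sigma$-Hölder, and it is $1/p$-Hölder with a constant independent of $k$.

We have $\langle\gamma(s),\mu\gamma(t)\rangle=\Phi(t-s)$, where $\Phi(t)=\cos\psi\sum_jj^{-2\sigma-1}\cos(jt-\psi)$. Put
$$\phi(t)=-\Phi'(t)=\cos\psi\sum_{j\ge1}j^{-2\sigma}\cos(jt-\pi\sigma).$$
Hurwitz's formula [9, §25.11] states that, for $s>1$ and $0<a\le1$,
$$\zeta(1-s,a)=\frac{2\Gamma(s)}{(2\pi)^s}\sum_{j\ge1}j^{-s}\cos\Big(2\pi ja-\frac{\pi s}2\Big).$$
So $\phi(2\pi a)$ is a positive multiple of $\zeta(1-2\sigma,a)$. The second derivative of the latter in $a$ is $(1-2\sigma)(2-2\sigma)\zeta(3-2\sigma,a)<0$. Hence the continuous periodic function $\phi$ is concave on $[0,2\pi]$, and $\phi\ge\phi(0)$ everywhere. Its series also gives $\phi(t)-\phi(0)\le C_k|t|^{2\sigma-1}$.

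Let $m$ be a large even integer, and put $h=2\pi/m$, $\gamma_n=\gamma(nh)$ and $\epsilon=C_k^{1/2}h^\sigma\le1$. For all $n,l$,
$$\langle\gamma_n-\gamma_{n-1},\mu(\gamma_n-\gamma_l)\rangle=\int_0^h\big(\phi(s)-\phi(s+(l-n)h)\big)ds\le\epsilon^2.\tag{4.7}$$
Let $(b_n)$ be the standard basis of $\mathbb R^m$, indexed modulo $m$. In $\mathcal H_k=\ell^2\oplus\mathbb R^m$ define, for $0\le n\le m$,
$$\begin{aligned}v_n&=\big(\gamma_n-\gamma_0,\ \epsilon(b_n-b_0)\big),\\ z_n&=\big(\mu(\gamma_n-\gamma_0),\ -\epsilon(b_n-b_0)\big),\\ x_n&=\big(\tfrac\theta\rho(\gamma_n-\gamma_0),\ \tfrac{2\epsilon}\rho(b_n-b_0)\big).\end{aligned}$$
All three vanish at $n=0$ and $n=m$. The operator $L_k=\frac\rho\theta(1-\mu)I\oplus\rho I$ has norm $\rho$, and $v_n=L_kx_n+z_n$. For $l\not\equiv n$ modulo $m$ we have $\langle b_n-b_{n-1},b_n-b_l\rangle\ge1$. So (4.7) gives
$$\langle v_n-v_{n-1},z_n-z_l\rangle\le0\qquad(1\le n\le m,\ 0\le l\le m).\tag{4.8}$$

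The errors $e_{n-1}=x_n-v_{n-1}$ equal $(\theta/\rho-1)(\gamma_n-\gamma_0,0)$ plus remainders of norm $O(h^\sigma)$, with a constant depending on $k$. Since $\sigma>1/p$, we can take $m$ so large that the remainders have $\ell^p$-norm at most $2^{-k}$. The errors of this loop, extended by zero, then have $p$-variation at most $C'2^{-k}$, with $C'$ independent of $k$.

Now put $\mathcal H=\bigoplus_k\mathcal H_k$ and $L=\bigoplus_kL_k$. Let $C$ be the closed convex hull of the points $z_n$ of all the loops; it is bounded. Run through the loops in succession. The resulting errors form a null sequence of finite $p$-variation.

Inequality (4.8) remains true when $z_l$ belongs to another loop, by orthogonality and the case $z_0=0$. Hence $\langle v_n-v_{n-1},z_n-z\rangle\le0$ for all $z\in C$. This says that $v_n=P_{Lx_n+C}(v_{n-1})$, so (1.1) holds. In every loop $x_0=0$ and $\|x_{m/2}\|\ge2$, so the trajectory diverges. $\square$
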